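\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\defn}{\triangleq}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\giv}{\,|\,}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Sharp Sampling Threshold for Rank Selection in Noisy Completion of
Gaussian Products of Intermediate Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many entries of a noisy low-rank matrix are needed to identify
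its rank exactly, in the Gaussian model that Bilinear Generalized Approximate
Message Passing (BiG-AMP) uses for matrix completion. The $M\times L$ matrix is
a product of iid Gaussian factors with inner dimension $N$ and unknown scale.
Its entries are sampled at random and observed in Gaussian noise at a fixed,
finite signal-to-noise ratio (SNR). When $L\asymp M$ and
$\sqrt M\lesssim N=o(M)$, the threshold is $(1+1/\SNR)N\sqrt{ML}$ entries. In
the first part of the paper, we prove that at any fixed fraction of this number
the data generated by ranks $N$ and $N+1$, at equal signal power, have bounded
Kullback-Leibler divergence. Hence no rank-selection rule is consistent,
whatever its computational cost. In the second part, we show that any fixed
factor above the threshold lets a polynomial-time rule reach any prescribed
error probability, and that the converse fails for
$\log^2M\le N=o(\sqrt M)$. For square matrices at high SNR, the threshold
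approaches half the number of degrees of freedom.
\end{abstract}

\section{Introduction}

We study \emph{rank selection} in matrix completion: given
\begin{equation}
y_{ml}=[\vec{AX}]_{ml}+w_{ml},\qquad (m,l)\in\Omega, \label{eq:orig}
\end{equation}
find the inner dimension $N$ of the factors $\vec A\in\Real^{M\times N}$ and
$\vec X\in\Real^{N\times L}$. We use the zero-mean Gaussian model of Parker,
Schniter, and Cevher \cite{PSC}, in which $a_{mn}\sim\Nor(0,1)$,
$x_{nl}\sim\Nor(0,\nu^x)$, and $w_{ml}\sim\Nor(0,\nu^w)$ are independent, the
set $\Omega$ is random, and $\nu^x$ must be learned from the data. We write
$\SNR\defn N\nu^x/\nu^w$.

Two rank-selection strategies accompany BiG-AMP in \cite{PSC}, and both are
tied to the number of degrees of freedom, $N(M+L-N)$. Rank contraction starts
at the largest rank for which this number is below $|\Omega|$ and moves only
downward. The penalized likelihood has a penalty that diverges at essentially
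the same rank. This boundary is necessary for \emph{completing} the matrix. The
rank is a single integer, however, and one may ask how far below the boundary a
better rule could operate.

For $L\asymp M$ and fixed finite SNR, the answer is governed by
\begin{equation}
\kappa\defn\frac{\E|\Omega|}{(1+1/\SNR)\,N\sqrt{ML}} . \label{eq:kappa}
\end{equation}
With $\kappa$ held fixed, we prove the following.
\begin{enumerate}
\item \emph{Converse}: If $\kappa<1$ and $\sqrt M\lesssim N\le\rho M$ for a
small constant $\rho$, no rule distinguishes rank $N$ from rank $N+1$ with
vanishing error, even if it knows the signal power and the noise variance.
\item \emph{Achievability}: If $\kappa>1$ and $1\ll N\ll M$, a ratio of cycle
sums finds $N$ with arbitrarily small error probability, without knowing either
variance. For every $\kappa>0$, its error is bounded in probability.
\item \emph{Small ranks}: If $\log^2M\le N\ll\sqrt M$, the two hypotheses in
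the converse can be told apart for every $\kappa>0$.
\end{enumerate}
Thus, for $\sqrt M\lesssim N\ll M$, the sample size can be brought down to
$(1+1/\SNR)N\sqrt{ML}$ and no further. When $M=L$, this is below the
completion boundary as soon as $\SNR>1$.

The location of the threshold has precedents on the algorithmic side. For fixed
rank and noiseless data, Saade, Krzakala, and Zdeborov\'a \cite{SKZ} used
statistical physics to predict that a spectral method finds the rank from
$C(N)N\sqrt{ML}$ entries, with $C(N)$ close to one. Rigorous spectral results
for sparse sampling appear in \cite{BCN,SM}. Cycle sums have been used to
estimate block-model parameters \cite{MNS}, latent dimension \cite{BDER}, and
spectra \cite{KV,KO}, and our rule is an instance of that idea.

Our main contribution is the matching converse, which to our knowledge is new.
Sharp impossibility results are known for finitely many spikes in independent
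noise \cite{OMH,PWBM,EKJ,JCL}, and \cite{BBH} studies when a masked Wishart
matrix is close to pure noise. Here \emph{neither} hypothesis is close to pure
noise: the sum over $4$-cycles lies of order $N$ standard deviations from zero.
Nor can we reveal the $N$ common components. That would leave a rank-one
problem whose spectral threshold is $\kappa=1/(1+\SNR)$, which vanishes at high
SNR. We must show that the $N$ common components, although their entries are
dependent, hide one more component as well as white noise of the same power
would. In doing so we borrow the multiplication of contraction coefficients
along paths \cite{PW}, vertex deletion with pinned neighbors \cite{Weitz}, and
the strategy of deducing indistinguishability from a cavity bound on posterior
correlations \cite{EKJ}.

Section~\ref{sec:main} states the results. Sections~\ref{sec:info}
to~\ref{sec:transport} prove the converse, Sec.~\ref{sec:rules} proves the
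positive results, and Sec.~\ref{sec:conc} concludes.

\emph{Notation}: We write $D(\cdot\|\cdot)$ for Kullback-Leibler (KL)
divergence, $\gamma_N$ for the standard Gaussian law on $\Real^N$, and
$\mathcal J(q)=\int (q')^2/q$ for the Fisher information of a scalar pdf. The
norms $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{L^p}$ are the Euclidean (or
operator), Frobenius, and moment norms. Rows and columns form two disjoint sets
of vertices, $\Omega$ is a bipartite graph on them, and $S(v)$ is the set of
neighbors of a vertex $v$. The constants $c,C>0$ may change between lines.

\section{Rank Selection from Incomplete Observations}\label{sec:main}

\subsection{Problem Formulation}

Each pair $(m,l)$ belongs to $\Omega$ independently with probability $\delta$.
After scaling to unit variance, \eqref{eq:orig} becomes
\begin{equation}
y_{ml}=\sqrt{r/N}\sum_{i=1}^N b_{mi}b_{li}+\sqrt{1-r}\,g_{ml},
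\qquad r\defn\frac{\SNR}{1+\SNR}, \label{eq:model}
\end{equation}
where all $b_{vi}$ and $g_{ml}$ are iid $\Nor(0,1)$. Then
$\kappa=r\delta\sqrt{ML}/N$. Let $P_N$ be the law of $\Omega$ and the observed
entries, and let $P_{N+1}$ be the law for rank $N+1$ with the same
$M,L,\delta,r$. The two hypotheses have equal signal power, which is a case
that any rule must handle when $\nu^x$ is unknown.

\subsection{Main Results}

\begin{theorem}[Converse]\label{thm:converse}
Fix $r,\kappa_0\in(0,1)$ and $B\ge1$. There are $\rho>0$ and $C<\infty$ such
that, whenever
\[
1/B\le L/M\le B,\qquad \sqrt M/B\le N\le\rho M,\qquad \kappa\le\kappa_0,
\]
both $D(P_N\|P_{N+1})$ and $D(P_{N+1}\|P_N)$ are at most $C$. Consequently,
every rule $\widehat N$ satisfies
\begin{equation}
P_N\{\widehat N\ne N\}+P_{N+1}\{\widehat N\ne N+1\}\ge\tfrac12e^{-C}.
\label{eq:error}
\end{equation}
\end{theorem}

For $k\ge2$, let $\mathcal C_k$ be the set of cycles of length $2k$ in the
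complete bipartite graph, and define
\begin{equation}
\widehat c_k\defn\frac1{|\mathcal C_k|\,\delta^{2k}}
\sum_{\sigma\in\mathcal C_k,\ \sigma\subseteq\Omega}\ \prod_{e\in\sigma}y_e,
\qquad
\widetilde N_k\defn\frac{\widehat c_k^{\,2}}{\widehat c_{2k}},
\label{eq:rule}
\end{equation}
with $\widetilde N_k=0$ if the denominator vanishes. Both $\delta$ and the
scale of the data cancel from this ratio. For fixed $k$, it is computable in
polynomial time.

\begin{theorem}[Achievability]\label{thm:achieve}
Fix $r\in(0,1]$ and $k\ge2$. Let $L\asymp M$, $N\to\infty$, $N/M\to0$, and
$\kappa\to\kappa_0\in(0,\infty)$. Then, for every $x>0$,
\[
\limsup P_N\{|\widetilde N_k-N|\ge x\}
\le\big(16k\kappa_0^{-2k}+8k\kappa_0^{-4k}\big)/x^2 .
\]
In particular, if $\kappa_0>1$, the integer nearest to $\widetilde N_k$ has
asymptotic error probability at most $96k\kappa_0^{-2k}$, which tends to zero
as $k$ grows.
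\end{theorem}

\begin{theorem}[Small ranks]\label{thm:small}
Fix $r\in(0,1]$. Let $L\asymp M\to\infty$, $\log^2M\le N=o(\sqrt M)$, and
$\kappa\to\kappa_0\in(0,\infty)$. Then some test distinguishes $P_N$ from
$P_{N+1}$ with both error probabilities tending to zero.
\end{theorem}

\subsection{An Interpolating Model}\label{sec:interp}

We begin the proof of Theorem~\ref{thm:converse} with three reductions.
Inequality \eqref{eq:error} follows from the KL bound by the Bretagnolle-Huber
inequality. Since randomly discarding entries cannot increase divergence, we
may take $\kappa=\kappa_0$. Finally, it suffices to prove that the divergences
stay bounded along every sequence of permitted dimensions with $N/M\to0$,
because counterexamples with $\rho=1/j$ and $C=j$ would form such a sequence.
We work along one through Sec.~\ref{sec:transport}, noting that $M\to\infty$
and $\delta\asymp N/M\to0$.

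Choose $0<\eta<(1-r)/4$ so small that
\begin{equation}
\kappa_+\defn\kappa\,\frac{(1+\eta)^3}{1-4\eta}<1, \label{eq:kplus}
\end{equation}
and define noise levels $t_j\defn1-r-(4-j)\eta$ for $j=0,\dots,4$. For
$\theta\in[0,1]$ and $t\in[t_0,t_4]$, consider
\begin{equation}
y_{ml}=\sum_{i=0}^N\sqrt{\lambda_i}\,b_{mi}b_{li}+\sqrt t\,g_{ml},\qquad
\lambda_0=\frac{r\theta}{N+\theta},\qquad
\lambda_1=\dots=\lambda_N=\frac r{N+\theta}. \label{eq:interp}
\end{equation}
Here $\sum_i\lambda_i=r$ and $\lambda_i\le r/N$. At $t=t_4$, the endpoints
$\theta=0,1$ give $P_N$ and $P_{N+1}$. We also allow \eqref{eq:interp} to have
$M'\in[M,(1+\eta)M]$ rows and $L'\in[L,(1+\eta)L]$ columns. All constants and
$o(1)$ terms below are uniform in $\theta,t,M',L'$.

Let $c_M\defn N\sqrt{N/M}+\log^2M=o(N)$. We call a graph \emph{admissible} if
its row degrees are at most $(1+\eta)^3\delta L$, its column degrees are at
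most $(1+\eta)^3\delta M$, and any two distinct vertices have at most $c_M$
common neighbors. If edges appear independently with probabilities at most
$(1+\eta)\delta$, Chernoff bounds show that the graph is admissible except with
probability $O(M^{-p})$, for every fixed $p$.

The proof has four steps. We show that the data say little about the factor at
any one vertex (Sec.~\ref{sec:info}). We deduce that a sampled row has
essentially no more Fisher information than white noise, in any direction
chosen from the other rows (Sec.~\ref{sec:fisher}). This bounds the posterior
correlations of each component (Sec.~\ref{sec:corr}), and those in turn bound
the cost of moving from $\theta=0$ to $\theta=1$ (Sec.~\ref{sec:transport}).

\section{Information About a Single Vertex}\label{sec:info}

Throughout this section, component $0$ has been revealed and subtracted. With
$\vec\xi_v\defn(b_{v1},\dots,b_{vN})\tran$ and $\alpha\defn N\lambda_1\to r$,
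the remaining data are
\begin{equation}
y_{uv}=\sqrt{\alpha/N}\,\vec\xi_u\tran\vec\xi_v+\sqrt t\,g_{uv}.
\label{eq:back}
\end{equation}

\subsection{Contraction Along One Edge}

\begin{lemma}\label{lem:proj}
Let $\vec\xi\sim\pi$ on $\Real^N$ and $g\sim\Nor(0,1)$ be independent. For
fixed $\vec x$, let $Q_{\vec x}$ be the law of
$\sqrt{\alpha/N}\,\vec x\tran\vec\xi+\sqrt t\,g$, and let
$a=\alpha\|\vec x\|^2/N$. Averaging over $\vec x\sim\gamma_N$,
\begin{align}
\E D\big(Q_{\vec x}\|\Nor(0,a+t)\big)
&\le\frac{\alpha}{\alpha+t}\,\frac{D(\pi\|\gamma_N)}N, \label{eq:sdpi}\\
\big(\E\mathcal J(Q_{\vec x})\big)^{1/2}
&\le\Big(\E\frac1{a+t}\Big)^{1/2}
+\Big(\frac{8D(\pi\|\gamma_N)}{Nt}\Big)^{1/2}. \label{eq:projfisher}
\end{align}
\end{lemma}

The proof, which uses standard Gaussian inequalities, is in
Appendix~\ref{app:proj}.

\subsection{Recursion on the Graph}

Since degrees are of order $N$, the coefficient in \eqref{eq:sdpi} suggests
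that information decays exactly when $\kappa<1$. We need this conclusion
outside an event of probability $M^{-2}$, and not merely on average.

\begin{proposition}\label{prop:info}
There is a sequence $\epsilon_M\to0$ with the following property. Let $H$ be a
fixed admissible graph, and let $T$ be a vertex set in which every vertex of
$H$ has at most $c_M$ neighbors. For $v\notin T$, the posterior $\pi_v$ of
$\vec\xi_v$ given $(\vec y_H,\vec\xi_T)$ satisfies
\[
\Pr\{D(\pi_v\|\gamma_N)>\epsilon_MN\}\le M^{-2}.
\]
\end{proposition}

\begin{IEEEproof}
We measure upper tails by
$\R(U)\defn\sup\{\E\{hU\}:0\le h\le M^2,\ \E h=1\}$. This functional is
subadditive and does not increase under conditional expectation. By H\"older's
inequality, Jensen's inequality, and the choice of a normalized indicator for
$h$, respectively,
\begin{equation}
\R(U)\le M^{2/p}\|U\|_{L^p},\qquad
\R(U)\le2\log M+\log\E e^U,\qquad
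\Pr\{U>\R(U)\}\le M^{-2}. \label{eq:R}
\end{equation}
As $N\ge\sqrt M/B$, the first bound gives $\R(U)\le o(N)$ whenever
$\|U\|_{L^{16}}\le C\sqrt N$.

For an arbitrary $T$ and $v\notin T$, define
$\iota_v(H,T)\defn\log(d\pi_v/d\gamma_N)(\vec\xi_v)$. Let $S$ be the set of
neighbors of $v$ in $H$. The data on these edges are
$\vec y_S=\sqrt{\alpha/N}\,\vec\Xi\vec\xi_v+\sqrt t\,\vec g_S$, where
$\vec\Xi$ has rows $\vec\xi_u\tran$, $u\in S$, and $|S|\le CN$. Let $\F$ be
generated by $(\vec y_{H-v},\vec\xi_T)$, let $a=\alpha\|\vec\xi_v\|^2/N$, and
let $\phi_a$ denote the pdf of iid $\Nor(0,a+t)$ variables. Since $\vec\xi_v$
is independent of $\F$, Bayes' rule gives
\begin{equation}
\iota_v(H,T)=
\underbrace{\log\frac{p(\vec y_S\giv\vec\xi_v,\F)}{\phi_a(\vec y_S)}}_{\defn\Lambda}
+\log\frac{\phi_a(\vec y_S)}{\phi_\alpha(\vec y_S)}
+\log\frac{\phi_\alpha(\vec y_S)}{p(\vec y_S\giv\F)} . \label{eq:split}
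\end{equation}
The second term has magnitude at most $C|a-\alpha|(|S|+\|\vec y_S\|^2)$, whose
$L^{16}$ norm is $O(\sqrt N)$. The exponential of the third term has mean one.
Thus both contribute at most $o(N)$ to $\R(\iota_v)$.

Next we average $\Lambda$ over $(\vec\xi_v,\vec g_S)$, holding all other
Gaussian variables fixed, and call the result $\overline\Lambda$. The partial
gradients of $\log p(\vec y_S\giv\vec\xi_v,\F)$ in $\vec y_S$ and $\vec\xi_v$
are conditional expectations of
\[
-\vec g_S/\sqrt t\qquad\text{and}\qquad
\sqrt{\alpha/(Nt)}\,\vec\Xi\tran\vec g_S .
\]
All moments of $\|\vec\Xi\|/\sqrt N$ are bounded, so these gradients have
$L^p$ norm $O(\sqrt N)$ for each $p$. Direct differentiation gives the same
bound for $\log\phi_a(\vec y_S)$. By the chain rule, the gradient of $\Lambda$
in $(\vec\xi_v,\vec g_S)$ is therefore $O(\sqrt N)$ in $L^{16}$. The Gaussian
inequality $\|F-\E F\|_{L^p}\le C_p\|\nabla F\|_{L^p}$ \cite{Pisier}, applied
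conditionally, now yields $\|\Lambda-\overline\Lambda\|_{L^{16}}\le C\sqrt N$.
Hence
\begin{equation}
\R(\iota_v(H,T))\le\R(\overline\Lambda)+o(N). \label{eq:bar}
\end{equation}

In the supremum defining $\R(\overline\Lambda)$, we may take $h$ not to depend
on $(\vec\xi_v,\vec g_S)$. Let $P'$ be the law with density $h$ with respect to
the original law $P$. Then $D(P'\|P)\le2\log M$, and under $P'$ the variables
$(\vec\xi_v,\vec g_S)$ are still standard Gaussian and independent of the rest.
Let $\F_u$ be generated by $\F$ and $\vec\xi_{S\setminus\{u\}}$. We have
\begin{equation}
\E'\overline\Lambda=\E'\Lambda
\le\E'D\big(P'_{\vec y_S|\vec\xi_v,\F}\big\|\phi_a\big)
\le\sum_{u\in S}\E'D\big(P'_{y_{uv}|\vec\xi_v,\F_u}\big\|\phi_a\big).
\label{eq:chain}
\end{equation}
The first inequality is nonnegativity of KL divergence. For the second, apply
the chain rule, and in the term for $u$ condition further on
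$(\vec\xi_{S\setminus\{u\}},\vec g_{S\setminus\{u\}})$, using convexity.

Each term in \eqref{eq:chain} is at most $C$. Indeed, conditioning on
$\vec\xi_u$ as well bounds it by
$\E'\{a+\alpha\|\vec\xi_u\|^2/N\}/(2t)$, and
$\R(\|\vec\xi_u\|^2)\le N+o(N)$. For $u\notin T$ we can instead use
\eqref{eq:sdpi} together with
\[
\E'D\big(P'_{\vec\xi_u|\F_u}\big\|\gamma_N\big)
=\E'\iota_u+\E'D\big(P'_{\vec\xi_u|\F_u}\big\|P_{\vec\xi_u|\F_u}\big)
\le\R(\iota_u)+2\log M,
\]
where $\iota_u=\iota_u(H-v,(T\cup S)\setminus\{u\})$. We obtain
$0\le\R(\iota_v)\le CN$ and
\begin{equation}
\R(\iota_v(H,T))\le\frac{\alpha}{(\alpha+t)N}\sum_{u\in S\setminus T}\R(\iota_u)
+C|S\cap T|+o(N). \label{eq:rec}
\end{equation}

Let $R_j^{\rm row}$ and $R_j^{\rm col}$ be the suprema of $\R(\iota_v)/N$, for
$v$ a row or a column, over admissible $H$ and sets $T$ in which every vertex
of $H$ has at most $jc_M$ neighbors. Each vertex of $H-v$ has at most $c_M$
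neighbors in $S$. Since $\alpha+t\ge1-4\eta-o(1)$, for fixed $j$ the recursion
\eqref{eq:rec} gives
\[
R_j^{\rm row}\le\kappa_+\sqrt{L/M}\,R_{j+1}^{\rm col}+o(1),\qquad
R_j^{\rm col}\le\kappa_+\sqrt{M/L}\,R_{j+1}^{\rm row}+o(1).
\]
Iterating $2j$ times bounds $R_1^{\rm row}$ and $R_1^{\rm col}$ by
$C\kappa_+^{2j}+o(1)$, so both tend to zero. Finally, $D(\pi_v\|\gamma_N)$ is a
conditional expectation of $\iota_v$, and the claim follows from the last bound
in \eqref{eq:R}.
\end{IEEEproof}

\section{Fisher Information of a Sampled Row}\label{sec:fisher}

Proposition~\ref{prop:info} and \eqref{eq:projfisher} will control the
\emph{diagonal} of the Fisher information matrix of a row. We need a bound in
an arbitrary direction, which the diagonal alone does not provide. Random
sampling supplies the missing step.

\subsection{A Sampling Inequality}

Let $\vec y=\vec z+\sqrt t\,\vec g$ be a random vector, where $\vec g$ is
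standard Gaussian and independent of an arbitrary $\vec z$. For a set $S$ of
coordinates, define
\[
\vec s^S\defn\E\{\vec g\giv\vec y_S\}/\sqrt t .
\]
This vector equals $-\nabla\log p(\vec y_S)$ on $S$ and vanishes off $S$.

\begin{lemma}\label{lem:sample}
Let $S$ contain each coordinate independently with probability $q\in(0,1)$,
independently of $(\vec z,\vec g)$. For a fixed vector $\vec w$, put
\[
J(q)\defn\E(\vec w\tran\vec s^S)^2,\qquad
j_u(q)\defn\E\big(s_u^{S\cup\{u\}}\big)^2 .
\]
Then $J$ and $j_u$ are nondecreasing, and
\begin{equation}
J(q)\le\sum_uw_u^2\Big(\frac q{1-q}\,j_u(q)+q^2j_u'(q)\Big). \label{eq:sample}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Monotonicity follows from Jensen's inequality. For $u\ne u'$ and a set $R$
containing neither, write
\[
s_u=s_u^{R\cup\{u,u'\}},\qquad \sigma_u=s_u^{R\cup\{u\}},\qquad
e_{uu'}=s_u-\sigma_u,
\]
and likewise with $u,u'$ exchanged. Since $\sigma_{u'}$ is independent of
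$g_u$, we have $\E\{s_u\sigma_{u'}\}=0$. Similarly
$\E\{s_{u'}\sigma_u\}=0$, and so
\begin{equation}
\E\{s_us_{u'}\}=\E\{e_{uu'}e_{u'u}\}-\E\{\sigma_u\sigma_{u'}\}.
\label{eq:two}
\end{equation}
With $R$ sampled at rate $q$ from the coordinates other than $u,u'$,
\[
J(q)=q\sum_uw_u^2j_u(q)+q^2\sum_{u\ne u'}w_uw_{u'}\E\{s_us_{u'}\}.
\]
We bound the two parts of \eqref{eq:two} separately. Because $\sigma_u$ is a
conditional expectation of $s_u$, we have
$\E e_{uu'}^2=\E s_u^2-\E\sigma_u^2$. Differentiating the product measure in
$q$ then shows that $\sum_{u'\ne u}\E e_{uu'}^2=j_u'(q)$. Using
$2xy\le x^2+y^2$,
\[
\sum_{u\ne u'}w_uw_{u'}\E\{e_{uu'}e_{u'u}\}\le\sum_uw_u^2j_u'(q).
\]
The other part is, apart from its diagonal, the negative of a square:
\begin{align*}
-\sum_{u\ne u'}w_uw_{u'}\E\{\sigma_u\sigma_{u'}\}
&=\frac1{(1-q)^2}\E\bigg\{\sum_{u\notin S}w_u^2\big(s_u^{S\cup\{u\}}\big)^2
-\Big(\sum_{u\notin S}w_us_u^{S\cup\{u\}}\Big)^2\bigg\}\\
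&\le\frac1{1-q}\sum_uw_u^2j_u(q).
\end{align*}
Adding the bounds proves \eqref{eq:sample}.
\end{IEEEproof}

\subsection{Application to the Bilinear Model}

We return to \eqref{eq:interp}. Given $\Omega$, let $p$ be the pdf of the
observations, let $\partial_e$ denote differentiation in $y_e$, and put
$s_e\defn-\partial_e\log p$.

\begin{proposition}\label{prop:fisher}
Fix a vertex $v$, and let $\F$ be generated by the graph and observations with
$v$ deleted. Let $\vec w$ be an $\F$-measurable vector, indexed by the side
opposite to $v$, with $\E w_u^4\le105$ for all $u$. Then
\begin{equation}
\E\Big(\sum_{u\in S(v)}w_us_{uv}\Big)^2
\le\delta\Big(\frac{1+\eta}{r+t}+o(1)\Big)\E\|\vec w\|^2+C\delta .
\label{eq:dir}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Apply Lemma~\ref{lem:sample}, conditionally on $\F$, to the vector of all
entries $y_{uv}$ at $v$, whether observed or not. The left side of
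\eqref{eq:dir} is $\E J(\delta)$. Put $\delta_+=(1+\eta)\delta$. Averaging
\eqref{eq:sample} over $q\in[\delta,\delta_+]$ and using monotonicity gives
\begin{equation}
J(\delta)\le\sum_uw_u^2\Big(\frac{\delta_+}{1-\delta_+}j_u(\delta_+)
+\frac{\delta_+^2}{\eta\delta}\big[j_u(\delta_+)-j_u(\delta)\big]\Big).
\label{eq:averaged}
\end{equation}
Let $\beta=1/(r+t)$. We claim that there are $\F$-measurable $\zeta_u\ge0$,
with $\E\zeta_u^2\le CM^{-2}$, for which
\begin{equation}
\beta-o(1)-\zeta_u\le j_u(\delta)\le j_u(\delta_+)\le\beta+o(1)+\zeta_u,
\label{eq:sandwich}
\end{equation}
where the $o(1)$ terms are deterministic. The proposition then follows from
\eqref{eq:averaged}, since Cauchy-Schwarz gives
$\sum_u\E\{w_u^2\zeta_u\}\le C$.

For the upper bound in \eqref{eq:sandwich}, sample the neighbors $S$ of $v$ at
rate $\delta_+$, and put $H=\Omega-v$ and $T=S\setminus\{u\}$. In addition to
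$\F$, reveal component $0$, the vectors $\vec\xi_T$ and $\vec\xi_v$, and the
noise on the edges from $v$ to $T$. This determines the observations on those
edges. The conditional law of $y_{uv}$ is now a translate of the law
$Q_{\vec\xi_v}$ from Lemma~\ref{lem:proj}, where $\pi=\pi_u$ is the posterior
of $\vec\xi_u$ given $(\vec y_H,\vec\xi_T)$ in model \eqref{eq:back}. By
Jensen's inequality,
\[
j_u(\delta_+)\le\E\{\mathcal J(Q_{\vec\xi_v})\giv\F\}.
\]
If $H$ together with the edges from $v$ to $S$ is admissible, then $H$ and $T$
meet the conditions of Proposition~\ref{prop:info}. So the event
$\mathcal B=\{D(\pi_u\|\gamma_N)>\epsilon_MN\}$ has probability at most
$2M^{-2}$. The vector $\vec\xi_v$ is independent of $(\F,\pi_u)$. Using
\eqref{eq:projfisher} off $\mathcal B$ and the bound $\mathcal J\le1/t$ on
$\mathcal B$, we get
\[
j_u(\delta_+)\le\beta+o(1)+\Pr\{\mathcal B\giv\F\}/t .
\]

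For the lower bound, write $s=s_u^{S\cup\{u\}}$, now with $S$ sampled at rate
$\delta$. We have $\E\{sy_{uv}\giv\F\}=1$ and
$\E\{y_{uv}^2\giv\F\}=t+\E\{V_u\giv\F\}$, where
$V_u=\sum_i\lambda_ib_{ui}^2$. Expanding
$\E\{(s-\beta y_{uv})^2\giv\F\}\ge0$ gives
\[
j_u(\delta)\ge\beta-\beta^2N^{-1/4}
-\beta^2\E\{(V_u-r-N^{-1/4})_+\giv\F\}.
\]
Since $\|V_u-r\|_{L^p}\le C_pN^{-1/2}$ for all $p$, the last term has second
moment $O(M^{-2})$. Taking $\zeta_u$ to be the sum of the two random error
terms proves \eqref{eq:sandwich}.
\end{IEEEproof}

\section{Posterior Correlations of One Component}\label{sec:corr}

\subsection{Two Identities}

Let $\avg{\cdot}$ denote expectation given $\Omega$ and the observations in
\eqref{eq:interp}. The adjoint of $\partial_e$ in $L^2(p)$ is
$\partial_e^*F=s_eF-\partial_eF$. We use the standard relations
\begin{align}
\E\Big(\sum_{e\in I}\partial_e^*F_e\Big)^2
&\le\frac1t\sum_{e\in I}\E F_e^2+\sum_{e,e'\in I}\E(\partial_{e'}F_e)^2,
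\label{eq:bochner}\\
-\frac d{dt}\E\avg{\Phi}^2&=\sum_{e\in\Omega}\E(\partial_e\avg{\Phi})^2 .
\label{eq:heat}
\end{align}
They hold for fixed $\Omega$, any $I\subseteq\Omega$, any polynomial $\Phi$ in
the factors, and smooth $F_e$ whose derivatives of all orders have finite
moments. Appendix~\ref{app:ibp} recalls the derivations.

\subsection{The Cavity Bound}

\begin{proposition}\label{prop:corr}
In model \eqref{eq:interp} with $M$ rows, $L$ columns, and $t=t_1$, for every
component $i$ and every column $o$,
\[
\sum_{u}\E\avg{b_{oi}b_{ui}}^2\le C,
\]
where the sum is over all vertices.
\end{proposition}

\begin{IEEEproof}
We drop the index $i$. For the model with parameters $(M',L',t)$, define
\[
\chi_{\rm r}\defn\sum_{\text{rows }u}\E\avg{b_ob_u}^2,\qquad
\chi_{\rm c}\defn\sum_{\text{columns }u}\E\avg{b_ob_u}^2,\qquad
\chi\defn\chi_{\rm r}+\chi_{\rm c}.
\]
All three are nondecreasing in $M'$ and $L'$ and nonincreasing in $t$, and
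$1\le\chi\le C_0M$. Let $\Delta_M\chi$ and $\Delta_L\chi$ be the decreases in
$\chi$ caused by deleting one row, or one column other than $o$.

Fix a row $v$. Gaussian integration by parts in $b_v$ gives, for any test
function $\varphi$ of the observations and conditionally on $\Omega$,
\[
\E\{b_ob_v\varphi\}
=\sqrt\lambda\sum_{u\in S(v)}\E\{b_ob_u\,\partial_{uv}\varphi\}.
\]
Take $\F$ as in Proposition~\ref{prop:fisher} and let
$w_u=\E\{b_ob_u\giv\F\}$, so that $\E w_u^4\le\E b_o^8=105$. Because $w_u$ does
not depend on the observations at $v$, the last identity says that
\begin{equation}
\avg{b_ob_v}=\sqrt\lambda\sum_{u\in S(v)}w_us_{uv}
+\sqrt\lambda\sum_{u\in S(v)}\partial_{uv}^*\big(\avg{b_ob_u}-w_u\big).
\label{eq:cavity}
\end{equation}
The first sum is controlled by \eqref{eq:dir} and
$\E\|\vec w\|^2\le\chi_{\rm c}$. For the second, orthogonality of conditional
expectations gives
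\[
\sum_{\text{columns }u}\E(\avg{b_ob_u}-w_u)^2\le\Delta_M\chi .
\]
By \eqref{eq:bochner} and \eqref{eq:heat}, the mean squares of the second sums,
added over all rows $v$, are thus at most $M'\Delta_M\chi/t-\partial_t\chi$.

Now square \eqref{eq:cavity} using $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$, and
sum over $v$. Since $\lambda\delta M\le\kappa\sqrt{M/L}$, we obtain
\begin{equation}
\chi_{\rm r}\le\big(\kappa_+\sqrt{M/L}+o(1)\big)\chi_{\rm c}+C+C\mathcal E,
\qquad
\mathcal E\defn\frac{M\Delta_M\chi+M\Delta_L\chi-\partial_t\chi}N .
\label{eq:chir}
\end{equation}
The same argument applies to each column $v\ne o$, and the term $v=o$ is at
most $3$. Hence
\begin{equation}
\chi_{\rm c}\le\big(\kappa_+\sqrt{L/M}+o(1)\big)\chi_{\rm r}+C+C\mathcal E .
\label{eq:chic}
\end{equation}
As $\kappa_+<1$, \eqref{eq:chir} and \eqref{eq:chic} imply
\begin{equation}
\chi\le C+C\mathcal E . \label{eq:chi}
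\end{equation}

It remains to find parameters at which $\mathcal E$ is small. Let
$\ell=\lceil\log_2(C_0M)\rceil$ and $d=\lfloor\eta\min(M,L)/\ell\rfloor$, and
consider the points
\[
(M+jd,\ L+jd,\ t_1-j\eta/\ell),\qquad j=0,\dots,\ell .
\]
Between some two consecutive points, $\chi$ grows by a factor of at most two.
By monotonicity, $\chi$ then lies in an interval $[\chi_0,2\chi_0]$ throughout
the box having those points as opposite corners. Average over this box,
omitting its smallest values of $M'$ and $L'$. Telescoping shows that
$\Delta_M\chi$ and $\Delta_L\chi$ average to at most $\chi_0/d$, and
$-\partial_t\chi$ to at most $\chi_0\ell/\eta$. So at some point of the box,
\[
\mathcal E\le C\chi\log M/N=o(\chi).
\]
There \eqref{eq:chi} gives $\chi\le C$, and monotonicity carries this bound to
$(M,L,t_1)$.
\end{IEEEproof}

\section{Transport Between Consecutive Ranks}\label{sec:transport}

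We now finish the proof of Theorem~\ref{thm:converse}. Let $\vec y^{(j)}$ be
the observations \eqref{eq:interp} at noise level $t_j$, with $M$ rows and $L$
columns. We couple them by $\vec y^{(j)}=\vec y^{(j-1)}+\sqrt\eta\,\vec g^{(j)}$,
with independent standard Gaussian increments, and write $\avg{\cdot}_j$ for
the posterior mean given $(\Omega,\vec y^{(j)})$.

\subsection{Correlations on the Sampled Pattern}

For rows $m,m'$, let
$\Gamma^i_{mm'}\defn\avg{b_{mi}b_{m'i}}_2-1_{m=m'}$. We first show that, for
every $i$,
\begin{equation}
\E\sum_l\sum_{m,m'\in S(l)}(\Gamma^i_{mm'})^2\le CN^2 . \label{eq:Gamma}
\end{equation}
Fix $\Omega$. Two integrations by parts in the row factors give
\[
\E\{\Gamma^i_{mm'}\varphi(\vec y^{(2)})\}
=\lambda_i\sum_{u\in S(m),\,u'\in S(m')}
\E\big\{\avg{b_{ui}b_{u'i}}_1\,
\partial_{mu}\partial_{m'u'}\varphi(\vec y^{(2)})\big\}.
\]
Here we could replace $b_{ui}b_{u'i}$ by its posterior mean because
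$\vec g^{(2)}$ is independent of the factors and $\vec y^{(1)}$. Let $\vec K$
be the matrix, indexed by edges, of the posterior means in this sum.
Integrating by parts in $\vec g=\vec g^{(2)}$ turns the right side into
\[
\frac{\lambda_i}\eta\E\big\{(\vec g\tran\vec K\vec g-\tr\vec K)\,
\varphi(\vec y^{(2)})\big\}.
\]
Thus $\Gamma^i_{mm'}$ is a conditional expectation of a centered Gaussian
quadratic form, and
$\E(\Gamma^i_{mm'})^2\le2\lambda_i^2\eta^{-2}\E\|\vec K\|_F^2$.

Let $\vec O$ be the $M\times L$ zero-one matrix of $\Omega$. Summing the last
bound and averaging over $\Omega$, we find that the left side of
\eqref{eq:Gamma} is at most
\begin{equation}
\frac C{N^2}\,\E\sum_{\text{columns }u,u'}
\big[(\vec O\tran\vec O)^2\big]_{uu'}\,\avg{b_{ui}b_{u'i}}_1^2 .
\label{eq:walks}
\end{equation}
The matrix $(\vec O\tran\vec O)^2$ is positive semidefinite, so its largest
entry is one of the diagonal entries
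\[
|S(u)|^2+\sum_{l\ne u}|S(u)\cap S(l)|^2 .
\]
Given $S(u)$ of size at most $CN$, the intersection sizes are iid binomial with
mean at most $C\mu$, where $\mu=N^2/M\ge B^{-2}$. After division by $\mu$,
their moments of each order are bounded. Rosenthal's inequality, a Chernoff
bound for $|S(u)|$, and a union bound show that all entries are at most
$C(N^2+L\mu^2)\le CN^4/M$, except with probability $O(M^{-p})$ for every $p$.
The exceptional graphs contribute $o(1)$ to \eqref{eq:walks}, since the
conditional mean of the sum is at most polynomial in $M$. By
Proposition~\ref{prop:corr}, the other graphs contribute at most
$CN^{-2}(N^4/M)L\le CN^2$. This proves \eqref{eq:Gamma}.

\subsection{From Wasserstein Distance to Divergence}

Fix $\Omega$ again, and let $\mu_\theta$ be the law of $\vec y^{(3)}$. Given
the row factors, the columns are independent centered Gaussian vectors, with
covariance entries $\sum_i\lambda_ib_{mi}b_{m'i}+t_31_{m=m'}$. The derivatives
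$\dot\lambda_i$ in $\theta$ satisfy
\begin{equation}
\sum_i\dot\lambda_i=0,\qquad\sum_i|\dot\lambda_i|\le2/N . \label{eq:dot}
\end{equation}
The first relation, which expresses equal signal power, lets us subtract
$1_{m=m'}$ from each product when we differentiate the covariance. Let $\vec G$
be the block-diagonal matrix, indexed by edges, whose block for column $l$ is
$\frac12\sum_i\dot\lambda_i[\Gamma^i_{mm'}]_{m,m'\in S(l)}$. Gaussian
interpolation, conditioning on $\vec y^{(2)}$, and integration by parts in
$\vec g^{(3)}$ give
\[
\frac d{d\theta}\E\varphi(\vec y^{(3)})
=\E\tr\big(\vec G\,\nabla^2\varphi(\vec y^{(3)})\big)
=\frac1{\sqrt\eta}\E\big\{(\vec G\vec g^{(3)})\tran
\nabla\varphi(\vec y^{(3)})\big\}.
\]
So $\mu_\theta$ solves the continuity equation with velocity field
$\vec v_\theta=\E\{\vec G\vec g^{(3)}\giv\vec y^{(3)}\}/\sqrt\eta$. A weakly
continuous solution of that equation satisfies
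\[
W_2(\mu_0,\mu_1)^2\le\int_0^1\!\!\int\|\vec v_\theta\|^2\,d\mu_\theta\,d\theta,
\]
where $W_2$ is the quadratic Wasserstein distance \cite[Thm.~8.3.1]{AGS}.
Averaging over $\Omega$, and using the triangle inequality with
\eqref{eq:Gamma} and \eqref{eq:dot},
\[
\E W_2(\mu_0,\mu_1)^2\le\frac1\eta\int_0^1\E\|\vec G\|_F^2\,d\theta\le C .
\]

Given $\Omega$, the laws $P_N$ and $P_{N+1}$ are the convolutions of $\mu_0$
and $\mu_1$ with $\Nor(\vec0,\eta\vec I)$. Couple $\mu_0$ and $\mu_1$
optimally. Joint convexity of KL divergence bounds the divergence of the
convolutions, in either direction, by $W_2(\mu_0,\mu_1)^2/(2\eta)$. Since
$\Omega$ has the same law under both hypotheses, averaging over it completes
the proof of Theorem~\ref{thm:converse}. \hfill\IEEEQED

\section{Rank-Selection Rules}\label{sec:rules}

\subsection{Cycle Sums}

Here we prove Theorem~\ref{thm:achieve}. Constants may depend on $k$, $r$, and
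$\kappa_0$. For $\sigma\in\mathcal C_k$, let $Y_\sigma=\prod_{e\in\sigma}y_e$.
Only terms that use the same component on every edge have nonzero mean, so
\[
\E\widehat c_k=\E Y_\sigma=c_k\defn N(r/N)^k,\qquad c_k^2/c_{2k}=N .
\]

Suppose that $\sigma$ and $\sigma'$ share $a$ vertices and $b$ edges. The
multigraph $\sigma+\sigma'$ has degree four at shared vertices and degree two
elsewhere. Pairing the half-edges at each vertex decomposes it into closed
trails. By Wick's formula,
\begin{equation}
\E\{Y_\sigma Y_{\sigma'}\}=(r/N)^{2k}\sum_{\text{pairings}}N^{n}r^{-n_2},
\label{eq:wick}
\end{equation}
where $n$ counts all trails and $n_2$ counts those of length two. The factor
$r^{-n_2}$ accounts for the noise, which raises the weight of such a trail from
$r$ to $1$.

One pairing has trails $\sigma$ and $\sigma'$, and it contributes $c_k^2$. Any
other is obtained from it by changes at no more than $a$ vertices. The first
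change merges the two trails, and each later change adds at most one trail.
Hence $n\le a$ for all other pairings. Including the sampling indicators and
their normalization, the covariance of the two terms of $\widehat c_k$ is
\[
\frac{c_k^2}{|\mathcal C_k|^2}
\Big((\delta^{-b}-1)+O(\delta^{-b}N^{a-2})\Big)\quad\text{if }a\ge1,
\]
and it is zero if $a=0$.

A fraction $O(M^{-a})$ of pairs share $a$ vertices. If $\sigma\ne\sigma'$ and
$a\ge1$, the shared edges form a forest, so $b\le a-1$. Since
$\delta\asymp N/M$, distinct pairs contribute $O(1/(MN))$ to
$\var\{\widehat c_k/c_k\}$. If $\sigma=\sigma'$, the only pairing with $2k$
trails has all trails of length two, so \eqref{eq:wick} gives
$\E Y_\sigma^2=1+O(1/N)$. Using $|\mathcal C_k|\sim(ML)^k/(2k)$, we find that
$\varepsilon_k\defn N(\widehat c_k/c_k-1)$ satisfies
\[
\E\varepsilon_k^2=\frac{N^2(1+o(1))}{|\mathcal C_k|\,\delta^{2k}c_k^2}+O(N/M)
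\longrightarrow2k\kappa_0^{-2k}.
\]
Therefore
\[
\widetilde N_k=N\frac{(1+\varepsilon_k/N)^2}{1+\varepsilon_{2k}/N}
=N+2\varepsilon_k-\varepsilon_{2k}+o_P(1).
\]
Chebyshev's inequality and
$(2\varepsilon_k-\varepsilon_{2k})^2\le8\varepsilon_k^2+2\varepsilon_{2k}^2$
give the theorem. \hfill\IEEEQED

\subsection{Row Energies}

To prove Theorem~\ref{thm:small}, condition on a graph whose degrees all lie in
$[cN,CN]$. This event has probability tending to one, because $N\ge\log^2M$.
Consider
\[
U\defn\sum_m\ \sum_{l,l'\in S(m),\ l\ne l'}(y_{ml}^2-1)(y_{ml'}^2-1).
\]
Under $P_N$ and given $\vec\xi_m$, the entries of row $m$ are iid centered
Gaussians with variance $1+r(\|\vec\xi_m\|^2/N-1)$. Each summand thus has mean
$2r^2/N$, and the means of $U$ under $P_N$ and $P_{N+1}$ differ by at least
$cM$.

The same conditioning shows that
\[
\partial_{ml}U=4y_{ml}\sum_{l'\in S(m)\setminus\{l\}}(y_{ml'}^2-1)
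\]
has $L^4$ norm $O(\sqrt N)$. The Jacobian of the observations at a vertex $v$
with respect to $\vec\xi_v$ is $\sqrt{r/N}$ times an $|S(v)|\times N$ Gaussian
matrix, so its operator norm is bounded in $L^4$. It follows that
$\E\|\nabla_{\vec\xi_v}U\|^2\le CN^2$. The gradient in the noise variables has
mean square at most $CMN^2$. By the Gaussian Poincar\'e inequality,
$\var\{U\}\le CMN^2=o(M^2)$, and the same holds under $P_{N+1}$. Comparing $U$
with the midpoint of its two conditional means gives the test.
\hfill\IEEEQED

\section{Conclusion}\label{sec:conc}

For Gaussian factors of unknown scale, fixed finite SNR, $L\asymp M$, and
$\sqrt M\lesssim N=o(M)$, exact rank selection has a sharp threshold at
$(1+1/\SNR)N\sqrt{ML}$ random entries. At any fixed positive fraction of this
number, the rank can be estimated with an error bounded in probability, but it
cannot be identified consistently. For square matrices, the threshold shows
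that the degrees-of-freedom boundary used for rank selection in \cite{PSC} can
be lowered by a factor approaching two at high SNR, and by no more.

Several cases are not settled here. Our converse uses $\nu^w>0$, and its
constant grows with the SNR, so it does not cover exactly noiseless data. We
have also not treated $\kappa=1$, located the threshold at a fixed positive
ratio $N/M$, or computed the optimal error probability for $\kappa<1$.

\appendices
\section{}\label{app:proj}

This appendix proves Lemma~\ref{lem:proj}. The direction
$\vec\omega=\vec x/\|\vec x\|$ is uniform and independent of $a$. Let
$D_{\vec\omega}$ be the divergence of the law of $Z=\vec\omega\tran\vec\xi$
from $\gamma_1$. In any orthonormal basis, $\gamma_N$ is a product measure, so
the divergences of the $N$ coordinates sum to at most $D(\pi\|\gamma_N)$.
Averaging over bases gives
\begin{equation}
\E D_{\vec\omega}\le D(\pi\|\gamma_N)/N . \label{eq:han}
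\end{equation}

Fix $\vec x$ and let $y=\sqrt aZ+\sqrt t\,g$. Then $y/\sqrt{a+t}$ is the
Ornstein-Uhlenbeck evolution of $Z$ at the time $\tau$ with
$e^{-2\tau}=a/(a+t)$. Along this evolution, the divergence from $\gamma_1$ and
the relative Fisher information each shrink by a factor of at least $e^{2s}$
over any time $s$, and the latter is minus the derivative of the former
\cite[Ch.~5]{BGL}. The first fact gives
\[
D\big(Q_{\vec x}\|\Nor(0,a+t)\big)\le\frac a{a+t}\,D_{\vec\omega},
\]
and \eqref{eq:sdpi} follows from \eqref{eq:han} and concavity in $a$.

The other two facts bound the relative Fisher information at time $\tau$ by
$2D_{\vec\omega}/(e^{2\tau}-1)=2aD_{\vec\omega}/t$. Writing $s(y)$ for the
negative logarithmic derivative of the pdf of $y$ and rescaling, we get
\[
\E\Big(s(y)-\frac y{a+t}\Big)^2\le\frac{2D_{\vec\omega}}t .
\]
Talagrand's inequality $W_2(\cdot,\gamma_1)^2\le2D(\cdot\|\gamma_1)$
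\cite[Ch.~9]{BGL} gives $\|Z\|_{L^2}\le1+\sqrt{2D_{\vec\omega}}$. By the
triangle inequality,
\[
\mathcal J(Q_{\vec x})^{1/2}
\le\frac{1+\sqrt{2D_{\vec\omega}}}{\sqrt{a+t}}+\sqrt{\frac{2D_{\vec\omega}}t}
\le\frac1{\sqrt{a+t}}+\sqrt{\frac{8D_{\vec\omega}}t}.
\]
Taking the $L^2$ norm over $\vec x$ and using \eqref{eq:han} proves
\eqref{eq:projfisher}.

\section{}\label{app:ibp}

This appendix derives \eqref{eq:bochner} and \eqref{eq:heat}. Because $t>0$,
the scores and the posterior means of polynomials are smooth. Their derivatives
are polynomials in the observations and posterior moments, so they have finite
moments of all orders. This justifies the integrations by parts.

The commutation rule
$\partial_e\partial_{e'}^*=\partial_{e'}^*\partial_e+(\partial_es_{e'})$ gives
\[
\E\Big(\sum_{e\in I}\partial_e^*F_e\Big)^2
=\sum_{e,e'\in I}\E\big\{\partial_{e'}F_e\,\partial_eF_{e'}
+F_e(\partial_es_{e'})F_{e'}\big\}.
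\]
If $\vec z$ is the noiseless part of the observations, then
\[
[\partial_es_{e'}]=\vec I/t-\cov\{\vec z\giv\vec y\}/t^2\preceq\vec I/t .
\]
Together with Cauchy-Schwarz, this proves \eqref{eq:bochner}.

Both $p$ and $p\avg\Phi$ solve the heat equation
$\partial_tf=\frac12\sum_e\partial_e^2f$. Direct differentiation then gives
\[
\Big(\partial_t-\frac12\sum_e\partial_e^2\Big)\big(p\avg\Phi^2\big)
=-p\sum_e(\partial_e\avg\Phi)^2,
\]
and integration over $\vec y$ proves \eqref{eq:heat}.

\begin{thebibliography}{99}
\bibitem{PSC} J.~T. Parker, P.~Schniter, and V.~Cevher, ``Bilinear generalized
approximate message passing,'' arXiv:1310.2632, 2013.
\bibitem{SKZ} A.~Saade, F.~Krzakala, and L.~Zdeborov\'a, ``Matrix completion
from fewer entries: Spectral detectability and rank estimation,'' in
\emph{Proc. Neural Inform. Process. Syst.}, 2015.
\bibitem{BCN} C.~Bordenave, S.~Coste, and R.~R. Nadakuditi, ``Detection
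thresholds in very sparse matrix completion,'' \emph{Found. Comput. Math.},
2023.
\bibitem{SM} L.~Stephan and L.~Massouli\'e, ``Non-backtracking spectra of
weighted inhomogeneous random graphs,'' \emph{Math. Stat. Learn.}, 2022.
\bibitem{MNS} E.~Mossel, J.~Neeman, and A.~Sly, ``Reconstruction and estimation
in the planted partition model,'' \emph{Probab. Theory Related Fields}, 2015.
\bibitem{BDER} S.~Bubeck, J.~Ding, R.~Eldan, and M.~Z. R\'acz, ``Testing for
high-dimensional geometry in random graphs,'' \emph{Random Structures
Algorithms}, 2016.
\bibitem{KV} W.~Kong and G.~Valiant, ``Spectrum estimation from samples,''
\emph{Ann. Statist.}, 2017.
\bibitem{KO} A.~Khetan and S.~Oh, ``Spectrum estimation from a few entries,''
\emph{J. Mach. Learn. Res.}, 2019.
\bibitem{OMH} A.~Onatski, M.~J. Moreira, and M.~Hallin, ``Signal detection in
high dimension: The multispiked case,'' \emph{Ann. Statist.}, 2014.
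\bibitem{PWBM} A.~Perry, A.~S. Wein, A.~S. Bandeira, and A.~Moitra,
``Optimality and sub-optimality of PCA I: Spiked random matrix models,''
\emph{Ann. Statist.}, 2018.
\bibitem{EKJ} A.~El~Alaoui, F.~Krzakala, and M.~I. Jordan, ``Fundamental limits
of detection in the spiked Wigner model,'' \emph{Ann. Statist.}, 2020.
\bibitem{JCL} J.~H. Jung, H.~W. Chung, and J.~O. Lee, ``Weak detection in the
spiked Wigner model with general rank,'' arXiv:2001.05676, 2020.
\bibitem{BBH} M.~Brennan, G.~Bresler, and B.~Huang, ``De Finetti-style results
for Wishart matrices: Combinatorial structure and phase transitions,''
arXiv:2103.14011, 2021.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Application of the
information-percolation method to reconstruction problems on graphs,''
\emph{Math. Stat. Learn.}, vol.~2, no.~1.
\bibitem{Weitz} D.~Weitz, ``Counting independent sets up to the tree
threshold,'' in \emph{Proc. ACM Symp. Theory Comput.}, 2006.
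\bibitem{Pisier} G.~Pisier, ``Probabilistic methods in the geometry of Banach
spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math. 1206.
Springer, 1986.
\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient Flows in
Metric Spaces and in the Space of Probability Measures}, 2nd~ed. Birkh\"auser,
2008.
\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry
of Markov Diffusion Operators}. Springer, 2014.
\end{thebibliography}
\end{document}
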